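# A DICHOTOMY FOR POSITION-INDEPENDENT COINCIDENCE CONDITIONS IN MINISUM MULTIFACILITY LOCATION PROBLEMS WITH MIXED GAUGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fliege's attraction set-trees guarantee that a given cluster of new facilities can be moved onto a root without increasing the cost, wherever the other facilities lie. We give a strictly more general sufficient condition, using flows of functions, and determine when it is also necessary. Fix a finite set $\Gamma$ of gauges on $\mathbb R^N$, closed under reversal. Suppose that $\mathbb R^N$ can be folded, keeping lengths and not increasing distances, into two opposite cones on which all these gauges are linear. Then the flow condition is exact, and two placements of the other facilities, depending only on $\Gamma$, decide whether the guarantee holds. For every other $\Gamma$ the flow condition is not exact and the question is coNP-hard. Among finite sets of $\ell_p$-norms with $N\ge2$, the first case consists of the single norms and the pair $\{\ell_1,\ell_\infty\}$.

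**Keywords:** Coincidence conditions, multifacility location problem, gauges, flows, complexity.

In minisum multifacility location, new facilities are placed among fixed ones so that a weighted sum of distances is as small as possible. Each distance may be measured by its own gauge. The main theorem of Fliege [4, Theorem 3.12] gives a condition on the weights and gauges under which a prescribed cluster may be contracted to one point, regardless of the positions of the other facilities.

Theorem 3.2 below draws all conclusions of that theorem from a weaker hypothesis. Theorems 3.6 and 3.10 show, for every fixed finite set of gauges, that either this hypothesis is also necessary for such a contraction, or no exact polynomial-time test exists unless P = NP. Coincidences that occur only for particular positions of the fixed facilities are not considered.

## 1 Preliminaries

### 1.1 Gauges

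A *gauge* is a finite, subadditive, positively homogeneous function $\gamma$ on $\mathbb R^N$ which is positive away from $0$. Its *reversal* is $\overline\gamma(y):=\gamma(-y)$. The dual ball
$$B^\circ_\gamma:=\{q\mid \langle q,y\rangle\le\gamma(y)\text{ for all }y\}$$
is compact and convex, and $\gamma(y)=\max_{q\in B_\gamma^\circ}\langle q,y\rangle$.

Throughout, $\Gamma$ is a finite nonempty set of gauges, closed under reversal. Then $\nu:=\sum_{\gamma\in\Gamma}\gamma$ is a norm. Write $y\preceq t$ if $\nu(y)+\nu(t-y)=\nu(t)$. By the triangle inequality this relation is transitive.

**Definition 1.1 (Flat Cones)** *A closed convex cone $C$ is* flat *if every $\gamma\in\Gamma$ agrees on $C$ with a linear function.*

Rays are flat, and $-C$ is flat whenever $C$ is. For $q=(q_\gamma)\in\prod_\gamma B^\circ_\gamma$, the set
$$C(q):=\{y\mid \gamma(y)=\langle q_\gamma,y\rangle\text{ for all }\gamma\in\Gamma\}$$
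is a flat cone.

**Lemma 1.2** *For every $t\in\mathbb R^N$, some cone $C(q)$ contains all $y\preceq t$.*

**Proof:** Choose $q_\gamma\in B_\gamma^\circ$ with $\langle q_\gamma,t\rangle=\gamma(t)$. If $y\preceq t$, the triangle inequality is tight for each $\gamma$, so
$$\gamma(y)+\gamma(t-y)=\langle q_\gamma,y\rangle+\langle q_\gamma,t-y\rangle .$$
This forces $\gamma(y)=\langle q_\gamma,y\rangle$. □

#### 1.1.1 Folding of Gauges

The next definition imitates the splitting of a real number into a positive and a negative part.

**Definition 1.3 (Foldable Sets)** *The set $\Gamma$ is* foldable, with cone $C$, *if $C$ is a flat cone and there are maps $y\mapsto y^+\in C$ and $y\mapsto y^-\in -C$ such that*
$$\gamma(y^+)+\gamma(y^-)=\gamma(y),\tag{1}$$
$$\gamma(y^+-z^+)+\gamma(y^--z^-)\le\gamma(y-z)\tag{2}$$
*for all $y,z\in\mathbb R^N$ and all $\gamma\in\Gamma$.*

The gauges in the first part of the following theorem are Plastria's skewed norms [10]. The second part rests on a classical rearrangement inequality.

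**Theorem 1.4**

1. *$\Gamma$ is foldable if there are one norm $\|\cdot\|$ and one vector $u$ such that every $\gamma\in\Gamma$ has the form $c_\gamma\|\cdot\|+t_\gamma\langle u,\cdot\rangle$.*
2. *$\Gamma$ is foldable, with cone $\{y_1\ge\dots\ge y_N\ge0\}$, if every $\gamma\in\Gamma$ has the form $\sum_i\lambda_i|y|_{(i)}$ with $\lambda_1\ge\dots\ge\lambda_N\ge0$. Here $|y|_{(i)}$ is the $i$-th largest of $|y_1|,\dots,|y_N|$.*
3. *If some $\gamma_0\in\Gamma$ has a strictly convex unit ball and is differentiable away from $0$, then $\Gamma$ is foldable only in the situation of part 1.*
4. *A foldable set contains at most $2N$ linearly independent gauges, and at most $N$ if it consists of norms.*

**Proof:** 1. We may assume $\max_{\|y\|\le1}\langle u,y\rangle=1$, with the maximum attained at $v$. Let $C$ be the ray through $v$ and put $y^\pm:=\frac12(\langle u,y\rangle\pm\|y\|)v$. The left side of (2) equals
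$$c_\gamma\max\big\{|\langle u,y-z\rangle|,\ \big|\|y\|-\|z\|\big|\big\}+t_\gamma\langle u,y-z\rangle .$$
Since $c_\gamma>0$, this is at most $\gamma(y-z)$. Equality holds for $z=0$, which gives (1).

2. Put $y^+:=(|y|_{(1)},\dots,|y|_{(N)})$ and $y^-:=0$. Then (1) is clear. The map $y\mapsto y^+$ is a fixed composition of maps which reflect one side of a hyperplane $y_i=0$ or $y_i=y_{i+1}$ onto the other side. Each such reflection $\rho$ preserves $\gamma$. If $y$ and $z$ lie on opposite sides, then $y-\rho z$ is a convex combination of $y-z$ and $\rho(y-z)$. This gives (2).

3. By strict convexity, $C$ is the ray through some $v$ with $\nu(v)=1$. Write $y^++y^-=g(y)v$. From (1),
$$\gamma=c_\gamma\nu+t_\gamma g,\qquad c_\gamma=\tfrac12(\gamma(v)+\gamma(-v)),\quad t_\gamma=\tfrac12(\gamma(v)-\gamma(-v)).$$
If all $t_\gamma$ vanish, we are done. Otherwise $g=(\gamma-\overline\gamma)/(2t_\gamma)$ for some $\gamma$, so $g$ is odd and positively homogeneous with $g(v)=1$. By (2) and subadditivity, $\gamma_0(v)(g(z)-g(y))\le\gamma_0(z-y)$. Taking $z=\lambda v$ gives
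$$\gamma_0(v)g(y)\ \ge\ \gamma_0(\lambda v)-\gamma_0(\lambda v-y)\ \longrightarrow\ \langle\nabla\gamma_0(v),y\rangle\qquad(\lambda\to\infty).$$
The first and last expressions are odd in $y$, so they are equal. Hence $g$ is linear.

4. By (1), a linear combination of members of $\Gamma$ is determined by its restrictions to $C$ and $-C$. Both are linear, and for norms the first determines the second. □

**Example 1.5** Let $N\ge2$. By parts 1–3, a finite set of $\ell_p$-norms is foldable exactly when it has one element or equals $\{\ell_1,\ell_\infty\}$. By part 4, the set of the three planar norms $\ell_1$, $\ell_\infty$ and $|y_1|+2|y_2|$ is not foldable.

### 1.2 Graphs

Let $G=(F,E)$ be a finite directed graph without loops. Parallel edges are allowed. The set of edges from $U_1\subseteq F$ to $U_2\subseteq F$ is denoted by $E(U_1,U_2)$. For vectors or functions $\varphi_e$ attached to some of the edges, $\operatorname{div}_f\varphi$ is the sum of those on edges leaving $f$ minus the sum of those on edges entering $f$.

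## 2 Formulation of the Problem

The node set $F$ is divided into fixed facilities $A$ and new facilities $V$. Every edge $e$ has a weight $\omega_e>0$ and a gauge $\gamma_e\in\Gamma$. Closing $\Gamma$ under reversal adds no new problems, since an edge can be turned round. For a placement $x\in(\mathbb R^N)^F$ and $e=(f,g)$, put $x_e:=x_f-x_g$. The location problem is to minimize
$$\Psi(x):=\sum_{e\in E}\omega_e\gamma_e(x_e)$$
over $(x_v)_{v\in V}$, for given $(x_a)_{a\in A}$.

Fix a nonempty *root* $R\subseteq F$ containing at most one fixed facility, and a nonempty set $W\subseteq V\setminus R$. The remaining nodes form the *outer part* $O$. If $x$ is constant on $R$, with value $x_R$, let $\hat x$ be the placement obtained by moving all of $W$ to $x_R$.

**Definition 2.1 (Absorption)** *The root $R$* absorbs *$W$ if $\Psi(\hat x)\le\Psi(x)$ for every $x\in(\mathbb R^N)^F$ that is constant on $R$.*

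This is the first conclusion of [4, Theorem 3.12], whose hypothesis does not involve the positions of the fixed facilities. By continuity, it does not matter whether these positions are required to be distinct. If $R=\{r\}$, absorption implies that for all positions of the fixed facilities some minimum has $x_w=x_r$ for all $w\in W$. If also $W=V$, the converse holds.

Let $E_0:=E(R\cup W,R\cup W)$ be the set of *inner edges*. The *demand* of $w\in W$ is the function
$$h_w:=\sum_{e\in E(O,w)}\omega_e\gamma_e+\sum_{e\in E(w,O)}\omega_e\overline{\gamma_e}.$$
By translation we may always assume $x_R=0$. For $p\in O$ and $w\in W$,
$$\gamma(x_p-x_w)-\gamma(x_p)\ge-\gamma(x_w).\tag{3}$$
Applying this with $\gamma_e$ or $\overline{\gamma_e}$ to the edges between $O$ and $W$ yields
$$\Psi(x)-\Psi(\hat x)\ \ge\ D(x):=\sum_{e\in E_0}\omega_e\gamma_e(x_e)-\sum_{w\in W}h_w(x_w).\tag{4}$$
The function $D$ depends only on $(x_w)_{w\in W}$.

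In statements on complexity, $N$ and $\Gamma$ are fixed. An input $P$ consists of $G$, $R$, $W$, rational weights, and the name of a member of $\Gamma$ for each edge. The problem $P_\varepsilon$ arises from $P$ by multiplying the weights of the inner edges by $1+\varepsilon$.

## 3 Conditions for Coincidence

For a single metric, sufficient conditions in terms of the weights were given by Juel and Love [7] and by Lefebvre, Michelot and Plastria [8]. Fliege [4, 5] extended them to mixed gauges. Later work includes a polynomial-time detector [6] and a further study of the metric case [11]; the texts of these two papers were not available to us. Plastria [9] gave exact optimality conditions at a given placement, which depend on the positions.

### 3.1 Attraction Flows

**Definition 3.1 (Attraction Flows)** *An* attraction flow *is a family of functions $\varphi_e:\mathbb R^N\to\mathbb R$ $(e\in E_0)$ with $\varphi_e(0)=0$ and*
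$$\varphi_e(y)-\varphi_e(z)\le\omega_e\gamma_e(y-z)\qquad(e\in E_0,\ y,z\in\mathbb R^N),\tag{5}$$
$$\operatorname{div}_w\varphi(y)\ge h_w(y)\qquad(w\in W,\ y\in\mathbb R^N).\tag{6}$$
*An edge is* unsaturated *if (5) is strict for all $y\ne z$. A node is a* witness *if (6) is strict for all $y\neq0$.*

These inequalities are a continuous form of the dual of the linear programming relaxation for metric labeling [3]. For finite label sets, Shekhovtsov [13] used this relaxation to certify that a map never increases the cost. The next theorem applies the same principle.

**Theorem 3.2** *If an attraction flow exists, then $R$ absorbs $W$. For $x$ constant on $R$, one has $\Psi(\hat x)<\Psi(x)$ as soon as $x_w\ne x_R$ for a witness $w$, or $x_e\ne0$ for an unsaturated edge $e$. In particular, neither can happen in a minimum that is constant on $R$.*

**Proof:** Let $x_R=0$. Since $\varphi_e(0)=0$, collecting terms at each node gives
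$$D(x)=\sum_{e=(f,g)\in E_0}\big[\omega_e\gamma_e(x_e)-\varphi_e(x_f)+\varphi_e(x_g)\big]+\sum_{w\in W}\big[\operatorname{div}_w\varphi(x_w)-h_w(x_w)\big].\tag{7}$$
All brackets are nonnegative, and in the two stated cases one of them is positive. Now use (4). □

**Remark 3.3** *Theorem 3.2 contains [4, Theorem 3.12].*

**Proof:** In that theorem $W$ is divided into sets which, together with $R$, form a tree with root $R$. An inner edge is *suppressed* unless it joins a set to its father. For a non-suppressed edge meeting $W$, put $\psi_e:=\omega_e\gamma_e$ if its tail is the end farther from the root, and $\psi_e:=\omega_e\overline{\gamma_e}$ otherwise. Nodes of $O$ count as farthest.

After replacing $y$ by $-y$, the attraction inequality of [4] says the following. At each $w\in W$, the sum of the $\psi_e$ on edges joining $w$ to the father set is at least their sum on the other non-suppressed edges at $w$.

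On non-suppressed inner edges take $\varphi_e:=\psi_e$ in the first case and $\varphi_e:=-\psi_e$ in the second. On suppressed edges take $\varphi_e:=0$. Then (5) follows from the triangle inequality, and (6) is the attraction inequality. The witnesses of [4] are witnesses, and suppressed edges are unsaturated. □

**Example 3.4** Let $N=2$, $R=\{r\}$, $W=\{v,w\}$ and $O=\{a,b\}$. The edges $(a,w)$ and $(v,r)$ carry $\ell_1$. The edges $(b,v)$, $(w,v)$ and $(w,r)$ carry $\ell_\infty$. All weights are $1$. Then
$$\varphi_{wr}(y)=\|y\|_\infty,\qquad\varphi_{vr}(y)=\|y\|_1,\qquad\varphi_{wv}(y)=\min\{|y_1|,|y_2|\}$$
is an attraction flow. In any attraction flow, (5) and (6) give $\varphi_{wv}\ge\|\cdot\|_1-\|\cdot\|_\infty$ at $w$, and the opposite inequality at $v$. So $\varphi_{wv}$ is forced, and it is neither convex nor concave. Hence there is no attraction set-tree for $R$ and $W$, and no flow consisting of multiples of one comparison gauge.

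Although the unknowns are functions, attraction flows can be found by linear programming, up to any fixed tolerance.

**Theorem 3.5** *For every fixed $\Gamma$ and $\varepsilon>0$, there is a polynomial-time algorithm which either returns an attraction flow for $P_\varepsilon$ or correctly reports that $P$ has none.*

**Proof:** Choose $\kappa>1$ with $\kappa^4<1+\varepsilon$, and suppose that $P$ has an attraction flow. These flows form a convex set, compact under pointwise convergence. The set is preserved by the commuting continuous affine maps $\varphi\mapsto\varphi(t\,\cdot)/t$, $t>0$. By the Markov–Kakutani theorem these maps have a common fixed point, which is a positively homogeneous flow $\varphi$.

Fix a smooth probability density $\chi$ on the $N\times N$ matrices, supported so near the identity that $\kappa^{-1}\gamma(y)\le\gamma(My)\le\kappa\gamma(y)$ for all $M$ in its support, all $y$ and all $\gamma\in\Gamma$. Then
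$$\varphi'_e(y):=\kappa\int\varphi_e(My)\chi(M)\,dM$$
is positively homogeneous, satisfies (6), and satisfies (5) with weight $\kappa^2\omega_e$. For invertible $L$,
$$\varphi'_e(Ly)=\kappa|\det L|^{-N}\int\varphi_e(My)\chi(ML^{-1})\,dM .$$
Differentiation in $L$ shows that $\varphi'_e$ is smooth away from $0$, with second derivatives $O(\omega_e)$ on the boundary of $[-1,1]^N$. Implied constants depend only on $\Gamma$ and $\chi$.

Triangulate this boundary by barycentric subdivision of the grid of mesh $1/n$. Let $\varphi''_e$ agree with $\varphi'_e$ at the vertices and be linear on the cone over each simplex. On a simplex with vertex $y_0$, the linear function $\varphi_e''-\langle\nabla\varphi_e'(y_0),\cdot\rangle$ vanishes at $y_0$ by homogeneity, and it is $O(\omega_e/n^2)$ at the other vertices. Only finitely many shapes of simplices occur, so its gradient is $O(\omega_e/n)$. For a fixed large $n$, all gradients of $\varphi''_e$ therefore lie in $\kappa^3\omega_eB^\circ_{\gamma_e}$.

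Fix rational polytopes $Q_\gamma$ with $\kappa^4B_\gamma^\circ\subseteq Q_\gamma\subseteq(1+\varepsilon)B_\gamma^\circ$. Round the values of the gauges at the vertices up to rationals, by factors at most $\kappa$. Now seek functions, linear on each cone, whose gradients lie in $\omega_eQ_{\gamma_e}$ and which satisfy the rounded inequalities (6) at the vertices. This is a linear program of polynomial size, and $\kappa\varphi''$ is feasible for it.

Conversely, every solution satisfies (5) for $P_\varepsilon$. It satisfies (6) everywhere because $h_w$ is sublinear. □

### 3.2 Foldable Sets of Gauges

**Theorem 3.6** *Let $\Gamma$ be foldable with cone $C$, and let $s$ be a relative interior point of $C$. For every problem with gauges from $\Gamma$, the following are equivalent:*

(a) *$R$ absorbs $W$.*

(b) *With $R$ held at $0$, the choice $x_w=0$ $(w\in W)$ is optimal both when all of $O$ is held at $s$ and when all of $O$ is held at $-s$.*

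(c) *An attraction flow exists.*

**Proof:** Statement (b) is a special case of (a), and (c) implies (a) by Theorem 3.2.

Assume (b), and hold $O$ at $s$. If the points $x_w\in C$ are small enough, then $s-x_w\in C$. Since $C$ is flat, (3) and (4) are then equalities. By homogeneity, $D\ge0$ on all of $C^W$.

Consider
$$\Lambda(q,x):=\sum_{e\in E_0}\langle q_e,x_e\rangle-\sum_{w\in W}h_w(x_w)$$
for $q_e\in\omega_eB^\circ_{\gamma_e}$ and $x_w\in C$ with $\nu(x_w)\le1$. Both domains are compact and convex, $\Lambda$ is affine in each argument, and $\max_q\Lambda(q,x)=D(x)\ge0$. By the minimax theorem, some $q^+$ satisfies $\Lambda(q^+,x)\ge0$ for all these $x$. Taking only one $x_w$ different from zero gives
$$\langle\operatorname{div}_wq^+,y\rangle\ge h_w(y)\qquad(y\in C).$$
The placement at $-s$ gives in the same way a family $q^-$ for the cone $-C$. Define
$$\varphi_e(y):=\langle q_e^+,y^+\rangle+\langle q^-_e,y^-\rangle .$$
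By (1), $\varphi_e(0)=0$ and $\operatorname{div}_w\varphi(y)\ge h_w(y^+)+h_w(y^-)=h_w(y)$. By (2),
$$\varphi_e(y)-\varphi_e(z)\le\omega_e\big(\gamma_e(y^+-z^+)+\gamma_e(y^--z^-)\big)\le\omega_e\gamma_e(y-z).$$
Thus $\varphi$ is an attraction flow. □

The point $s$ does not depend on the graph or on the weights. For any planar mixture of $\ell_1$ and $\ell_\infty$, for instance, it suffices by symmetry to solve the one location problem with the root at $0$ and all outer facilities at $(2,1)$.

### 3.3 All Other Sets of Gauges

Thapper and Živný [14] proved that a finite-valued constraint language on a finite domain is either solved by its linear programming relaxation or NP-hard. We take from their work the idea that a failure of symmetrization yields a two-valued gadget. Their theorem does not apply here: the domain is unbounded, and only the sign of a homogeneous function is in question, so no cost threshold is available.

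Let $Y$ be the space of finitely supported sequences $y=(y^1,y^2,\dots)$ in $\mathbb R^N$, and put $\gamma(y):=\sum_k\gamma(y^k)$. This extends $\nu$ and $\preceq$ to $Y$. We regard $\mathbb R^N$ as the first coordinate space of $Y$.

A *configuration* is a finite family $z=(z_a)_{a\in I}$ in $Y$. Its *layers* are the families $z^k=(z^k_a)_{a\in I}$ in $\mathbb R^N$. Its *table* $\tau(z)$ lists the *lengths* $\gamma(z_a)$ and the *distances* $\gamma(z_a-z_b)$, for all $\gamma\in\Gamma$ and $a\ne b$. Thus $\tau(z)=\sum_k\tau(z^k)$. A *contraction* of $z$ is a configuration $z'$ on $I$ with the same lengths and no larger distances. Since the triangle inequality holds in each layer,
$$z_a\preceq z_b\quad\Longrightarrow\quad z_a'^{\,k}\preceq z_b'^{\,k}\ \text{ for all }k.\tag{8}$$

A compact set of nonzero vectors in a nonnegative orthant generates a closed convex cone. The tables on $I$ therefore form such a cone, generated by the tables of single layers with $\sum_a\nu(z_a)=1$. For the same reason, the set $K_I$ of vectors obtained from tables by increasing distance entries is a closed convex cone.

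The argument depends on whether $\Gamma$ has the following property.

> **(T)** Every finite family in $\mathbb R^N$ has a contraction $z$ for which some $t\in Y$ satisfies $z_a\preceq t$ for all $a$.

**Lemma 3.7** *If (T) holds, then $\Gamma$ is foldable.*

**Proof:** Call a finite family $Z\ne0$ in $\mathbb R^N$ *rigid* if the table of every layer of every contraction of $Z$ is a nonnegative multiple of $\tau(Z)$. Then $-Z$ is rigid too. A *copy* of $Z$ is a family in $\mathbb R^N$ whose table is a positive multiple of $\tau(Z)$. A family *contains* $Z$ if one of its subfamilies is a copy of $Z$. A *top* of $Z$ is an entry $t$ such that $y\preceq t$ for all entries $y$. We need two facts.

(i) *Every configuration has a contraction whose nonzero layers are rigid.* The cone $K_I$ is closed and pointed, so the given table is a finite sum of vectors on its extreme rays. Every member of $K_I$ is a sum of single-layer tables and a nonnegative vector with zero lengths. Hence an extreme vector with a nonzero length is the table of a single layer, and this layer is rigid by extremality. These layers form the required contraction.

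(ii) *Every rigid $Z$ is contained in a rigid family with a top.* Apply (T) to $Z$, adjoin $t$, and apply (i). Take a layer in which the part indexed by $Z$ is nonzero. That part is a copy of $Z$, and the layer has a top by (8).

Let $X\subset\mathbb R^N$ be a finite set with a nonzero element. By (i), it has a contraction with rigid layers $X_1,\dots,X_n$. By (ii), there are rigid families $Z_1,\dots,Z_m$ with tops $t_1,\dots,t_m$ such that each $X_i$ is contained in one of $\pm Z_1,\dots,\pm Z_m$. Choose $m$ minimal. Then no rigid family contains both one of $\pm Z_i$ and one of $\pm Z_j$ with $i\ne j$. Otherwise (ii) would allow us to replace $Z_i$ and $Z_j$ by a single family.

We claim that
$$\nu(t_1+\dots+t_j)=\nu(t_1)+\dots+\nu(t_j)\qquad(1\le j\le m).$$
Let $j\ge2$, assume the claim for $j-1$, and put $t:=t_1+\dots+t_{j-1}$. Then $t_i\preceq t$ for $i<j$. Apply (i) to the joint family $(Z_1,\dots,Z_{j-1},-Z_j,t)$. Let $t'_i$, $u'$ and $t'$ be the entries of the contraction that correspond to $t_i$ $(i<j)$, $-t_j$ and $t$.

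A layer in which $t_i'$ is nonzero contains $Z_i$, and a layer in which $u'$ is nonzero contains $-Z_j$. So $t_1',\dots,t_{j-1}',u'$ have pairwise disjoint supports. Together with (8), this gives $\nu(t'^{\,k})\ge\sum_{i<j}\nu(t_i'^{\,k})$ for every $k$. The sums of both sides over $k$ are equal, so equality holds in each layer. In particular, $t'$ and $u'$ have disjoint supports. Therefore
$$\nu(t+t_j)\ge\nu(t'-u')=\nu(t)+\nu(t_j),$$
which proves the claim.

Every entry $y$ of every $Z_j$ now satisfies $y\preceq t_1+\dots+t_m$. By Lemma 1.2, all these entries lie in one cone $C(q)$. After scaling, each $X_i$ thus has a copy with the same table in $C(q)$ or in $-C(q)$. Choose one such copy for each $i$. For $y\in X$, let $y^+$ be the sum of the entries with index $y$ in the copies of the first kind, and define $y^-$ likewise from those of the second kind. Flatness gives (1) on $X$, and subadditivity gives (2) on $X$.

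Finally, regard $q$ and all $y^\pm$ $(y\in\mathbb R^N)$ as unknowns, with $\nu(y^\pm)\le\nu(y)$. They range over a product of compact sets. Conditions (1), (2) and $\pm y^\pm\in C(q)$ are closed, and any finitely many of them can be satisfied. By Tychonoff's theorem, all can be satisfied at once. □

A *form* on $I$ is a function
$$g(y)=\sum_{a\ne b,\ \gamma\in\Gamma}c_{ab\gamma}\,\gamma(y_a-y_b)+\sum_{a,\ \gamma\in\Gamma}d_{a\gamma}\,\gamma(y_a),\qquad c_{ab\gamma}\ge0,\quad d_{a\gamma}\in\mathbb R .$$
Its value at a configuration is the sum of its values at the layers.

Each form defines a problem $P(g)$ with $W=V=I$ and $R=\{r\}$. A distance term becomes an edge $(a,b)$. A positive length term becomes an edge $(a,r)$. A negative length term becomes an edge $(p,a)$ from a fixed facility $p$ of its own. Each edge has the gauge of its term and the absolute value of the coefficient as its weight. Then $D=g$, and (4) is an equality when each $p$ is placed at its neighbour. Hence
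$$R\text{ absorbs }W\text{ in }P(g)\quad\Longleftrightarrow\quad g\ge0.\tag{9}$$

Distances cannot have negative coefficients in a form. The next lemma shows that such a coefficient can be simulated when (T) fails.

**Lemma 3.8** *Suppose that (T) fails. Then there are $\alpha,\beta\in Y$ with $\nu(\alpha-\beta)=1$, configurations $z,\tilde z$ on a set $I$, and indices $a,b\in I$ with*
$$(z_a,z_b)=(\alpha,\beta),\qquad(\tilde z_a,\tilde z_b)=(\beta,\alpha),$$
*such that for every $\delta>0$ some form $g$ with rational coefficients satisfies*
$$g(y)\ge-\nu(y_a-y_b)\ \text{ for all }y,\qquad g(z),\,g(\tilde z)\le-1+\delta.\tag{10}$$

**Proof:** Let $(x_1,\dots,x_n)$ violate (T), and put $x_0:=0$. For $a\in I:=\{0,\dots,n\}^n$, define $u_a:=(x_{a_1},\dots,x_{a_n})\in Y$. Let $\sigma(y):=\sum_{a\ne b}\nu(y_a-y_b)$. The tables of the contractions of $u$ form a compact set, so some contraction $z$ minimizes $\sigma$. Call the minimum $\sigma^*$.

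A transposition $\pi$ of the $n$ places acts on $I$ and preserves $\tau(u)$. Hence $(z_{\pi a})_{a\in I}$ is also a minimizing contraction. Suppose that it equals $z$ for every $\pi$. Let $a(i,j)$ have the entry $i$ in place $j$ and zeros elsewhere. Then $(z_{a(i,1)})_i$ is a contraction of $(x_i)_i$. Since $u_{a(i,i)}\preceq u_{(1,\dots,n)}$, it follows from (8) that
$$z_{a(i,1)}=z_{a(i,i)}\preceq z_{(1,\dots,n)}\qquad(i=1,\dots,n).$$
This contradicts the choice of $(x_i)_i$.

So $z_a\ne z_b$ for some $a$ and some $b=\pi a$. Put $\tilde z_c:=z_{\pi c}$ for $c\in I$, and scale everything so that $\nu(z_a-z_b)=1$.

Consider the pairs $(\tau,\xi)$ for which there is a configuration $y$ such that $\tau$ arises from $\tau(y)$ by increasing distance entries and $\xi\ge\sigma(y)$. As before, they form a closed convex cone. It contains $(\tau(u),\sigma^*)$ but not $(\tau(u),\sigma^*-\delta)$. Some linear functional $\ell(\tau)+\lambda\xi$ is therefore nonnegative on the cone and negative at the second point. Comparing the two points gives $\lambda>0$, so we may take $\lambda=1$.

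The distance coefficients of $\ell$ are nonnegative. Thus $g_0:=\ell\circ\tau$ is a form, and
$$g_0+\sigma\ge0,\qquad g_0(z),\,g_0(\tilde z)\le\ell(\tau(u))<\delta-\sigma^*.$$
Since $\nu(y_a-y_b)$ is a summand of $\sigma$, the function $g:=g_0+\sigma-\nu(y_a-y_b)$ is a form. It satisfies (10), strictly at $z$ and $\tilde z$. Rounding its coefficients slightly upwards makes them rational and preserves (10). □

We use the following consequence of the PCP theorem [1] and of parallel repetition [12]. Write $[m]:=\{1,\dots,m\}$. A *label cover instance* is a bipartite graph with a map $\pi_{uv}:[m]\to[m]$ on each edge $(u,v)$, where $u$ is on the left side. A labeling $l$ of the vertices *satisfies* this edge if $\pi_{uv}(l(u))=l(v)$.

> For every $\theta>0$ there is an $m$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies less than a fraction $\theta$ of them.

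The next construction encodes labels by the long code [2]. It is decoded by a volume argument in $\mathbb R^N$.

**Lemma 3.9** *There is a $\theta>0$, depending only on $N$, such that for every $m$ there are $\eta,L>0$ with the following property. From a label cover instance with labels $[m]$, one can compute in polynomial time a function $H(y)=\sum c_{ij}\,\nu(y_i-y_j)$, with rational coefficients of either sign and $\sum|c_{ij}|\le L$, such that:*

1. *If all edges can be satisfied, and $\alpha,\beta\in Y$ have $\nu(\alpha-\beta)=1$, then $H(y)=-\eta$ for some $y$ with all entries in $\{\alpha,\beta\}$.*
2. *If every labeling satisfies less than a fraction $\theta$ of the edges, then $H(y)\ge0$ for all families $y$ in $\mathbb R^N$.*

**Proof:** Let $n>21^N$ be a power of two, and put
$$\theta:=\frac1{32n},\qquad\zeta:=\frac1{24mn},\qquad\eta:=\frac\zeta2 .$$
For each vertex $u$ on either side and each $S\subseteq[m]$, take a variable $y_{u,S}$. Identify all $y_{u,\emptyset}$ with one variable $y_0$, and all $y_{u,[m]}$ with one variable $y_1$. With $d_u(S,T):=\nu(y_{u,S}-y_{u,T})$, define
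$$\Delta_u:=\sum_{S\cap T\subseteq M\subseteq S\cup T}\big[d_u(S,M)+d_u(M,T)-d_u(S,T)\big],$$
$$\Delta_{uv}:=\Delta_u+\Delta_v+\sum_{j\in[m]}\nu\big(y_{v,\{j\}}-y_{u,\pi_{uv}^{-1}(j)}\big).$$
The first sum runs over triples $(S,M,T)$, and all its brackets are nonnegative. Let $H$ be the average of $\Delta_{uv}$ over the edges, minus $\eta\,\nu(y_0-y_1)$. The sum of its absolute coefficients is bounded in terms of $m$.

If $l$ satisfies all edges, put $y_{u,S}:=\beta$ when $l(u)\in S$, and $y_{u,S}:=\alpha$ otherwise. Then all $\Delta_{uv}$ vanish and $H=-\eta$. This proves part 1.

For part 2, suppose that $H(y)<0$ for a family $y$ in $\mathbb R^N$. We may scale so that $\nu(y_0-y_1)=1$. At least half of the edges then have $\Delta_{uv}\le\zeta$. Call these edges *good*. Put
$$\mu_u(S):=d_u(\emptyset,S),\qquad\lambda_u(S):=\sum_{j\in S}\mu_u(\{j\}).$$

*Approximate additivity.* Fix a vertex with $\Delta_u\le\zeta$ and omit the index $u$. For disjoint $S,T$, let $\Pi$ be the length of the closed path $\emptyset,S,S\cup T,T,\emptyset$. The triples $(S,\emptyset,T)$ and $(S,S\cup T,T)$ give $0\le\Pi-2d(S,T)\le2\zeta$. The triples $(\emptyset,S,S\cup T)$ and $(\emptyset,T,S\cup T)$ give $0\le\Pi-2\mu(S\cup T)\le2\zeta$. Also $0\le\mu(S)+\mu(T)-d(S,T)\le\zeta$. Hence $|\mu(S\cup T)-\mu(S)-\mu(T)|\le2\zeta$, and by induction
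$$|\mu(S)-\lambda(S)|\le2m\zeta\qquad(S\subseteq[m]).\tag{11}$$
Since $\mu([m])=1$, we have $3/4\le\lambda([m])\le2$. For arbitrary $S,T$, the triple $(S,S\cap T,T)$ and (11) yield
$$d(S,T)\ge\mu(S)+\mu(T)-2\mu(S\cap T)-\zeta\ge\lambda(S\triangle T)-9m\zeta .\tag{12}$$

*A heavy label.* We claim that $\mu(\{j\})\ge1/(4n)$ for some $j$. Otherwise we can greedily form $n$ disjoint blocks of labels, each with $\lambda$-weight in $[1/(2n),3/(4n))$. The rows of a Hadamard matrix of order $n$ select $n$ unions of blocks, any two of which differ in $n/2$ blocks. By (12), the corresponding $n$ points of $\mathbb R^N$ have mutual $\nu$-distances at least $1/4-9m\zeta\ge1/5$.

The triples $(\emptyset,S,[m])$ show that all these points lie within distance $1+\zeta\le2$ of $y_0$. So $n$ disjoint open balls of radius $1/10$ fit into a ball of radius $21/10$. This contradicts $n>21^N$.

*Decoding.* Give each left vertex $u$ a label $l(u)$ that maximizes $\mu_u(\{j\})$. Give each right vertex $v$ a uniformly random label among those with $\mu_v(\{j\})\ge1/(8n)$, or any label if there is none. For a good edge and $j=\pi_{uv}(l(u))$, (11) gives
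$$\mu_v(\{j\})\ge\mu_u(\pi_{uv}^{-1}(j))-\zeta\ge\frac1{4n}-3m\zeta=\frac1{8n}.$$
Since $\lambda_v([m])\le2$, the vertex $v$ has at most $16n$ candidates. The expected fraction of satisfied edges is therefore at least $1/(32n)=\theta$, and some labeling attains it. This proves part 2. □

**Theorem 3.10** *Let $\Gamma$ not be foldable. Then:*

1. *There is a problem with gauges from $\Gamma$ in which $R$ absorbs $W$, but no attraction flow exists.*
2. *For some $\varepsilon>0$ depending on $\Gamma$, it is NP-hard to distinguish problems $P$ in which $R$ absorbs $W$ from those in which absorption fails even in $P_\varepsilon$. In particular, deciding absorption is coNP-hard.*

*Both statements hold already when $W=V$ and $R$ is a single fixed facility.*

**Proof:** By Lemma 3.7, (T) fails, so Lemma 3.8 applies.

1. Take $\delta=1/2$ and $g':=g+\nu(y_a-y_b)\ge0$. By (9), absorption holds in $P(g')$. Represent the added term by separate edges, one for each $\gamma\in\Gamma$. Suppose that an attraction flow exists, and let $\psi$ be its sum over these edges. By (7),
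$$g'(y)\ge\nu(y_a-y_b)-\psi(y_a)+\psi(y_b)$$
for all families $y$ in $\mathbb R^N$. Sum this over the layers of $z$ and of $\tilde z$. The terms with $\psi$ cancel, leaving $g'(z)+g'(\tilde z)\ge2$. But (10) gives $g'(z)+g'(\tilde z)\le1$.

2. Take $\theta$ from Lemma 3.9, then an $m$ for which label cover is hard, and then $\eta$ and $L$. Fix $g$ as in Lemma 3.8 with $\delta:=\eta/(2L)$. With one additional variable $y_*$, put
$$\rho(y):=g(y)+\nu(y_b-y_*).$$
By (10) and the triangle inequality, $\rho(y)\ge-\nu(y_a-y_*)$ for all $y$. Prescribed values $y_a,y_*\in\{\alpha,\beta\}$ can be completed by $z$ or $\tilde z$ so that
$$\rho(y)\le-1+\delta+\nu(y_b-y_*)=-\nu(y_a-y_*)+\delta .$$

Given a label cover instance, construct $H$. Replace each negative term $-c\,\nu(y_i-y_j)$ by $c\rho$, where $y_a=y_i$, $y_*=y_j$, and the other variables of $\rho$ are fresh. Since $\rho$ is fixed, this gives in polynomial time a rational form $\tilde H\ge H$. The output of the reduction is $P:=P(\tilde H)$.

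If every labeling satisfies less than a fraction $\theta$ of the edges, then $\tilde H\ge0$, and $R$ absorbs $W$ by (9).

If all edges can be satisfied, then $\tilde H\le-\eta+L\delta=-\eta/2$ at a configuration whose entries are all entries of $z$. At this configuration, the terms of $\tilde H$ with positive coefficients add up to at most a constant $L'>0$ that does not depend on the instance. Fix a rational $\varepsilon$ with $0<\varepsilon<\eta/(2L')$. After these coefficients are multiplied by $1+\varepsilon$, the value is still negative, so it is negative in some layer. These terms are exactly the inner edges. By (9), absorption fails in $P_\varepsilon$. □

**Corollary 3.11** *If P ≠ NP, the distinction in Theorem 3.10(2) can be made in polynomial time for every fixed $\varepsilon>0$ if and only if $\Gamma$ is foldable. If the unit balls of all gauges in $\Gamma$ are rational polytopes, then deciding absorption is in P for foldable $\Gamma$ and coNP-complete for all other $\Gamma$.*

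**Proof:** The first statement follows from Theorems 3.2, 3.5, 3.6 and 3.10.

Let the unit balls be rational polytopes, and let $\Gamma$ be foldable with cone $C$. For each $\gamma$, choose a vertex $q_\gamma$ of $B_\gamma^\circ$ that attains $\gamma$ at a relative interior point of $C$. The function $\gamma-\langle q_\gamma,\cdot\rangle$ is linear and nonnegative on $C$ and vanishes at that point, so it vanishes on $C$. We may therefore replace $C$ by the rational polyhedral cone $C(q)\supseteq C$ and take $s$ rational. Condition (b) of Theorem 3.6 then consists of two linear programs.

For any rational polyhedral $\Gamma$, a failure of absorption is certified by naming a linear piece of each term of $\Psi(\hat x)$ such that the sum of these pieces exceeds $\Psi(x)$ for some $x$ constant on $R$. Linear programming verifies this. So the problem lies in coNP, and Theorem 3.10 gives completeness when $\Gamma$ is not foldable. □
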